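# Convergence of discrete gradients for parabolic systems with discontinuous right-hand sides and random loads in two or more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** Stewart and Anitescu showed that differentiating a fixed-step simulation of a discontinuous ordinary differential equation gives errors that do not vanish with the step size. We show that these errors disappear for parabolic systems in two or more space dimensions, provided the load is perturbed at random in a dense set of directions. The perturbation can be arbitrarily small. The right-hand side may be any pointwise set-valued law with closed graph, nonempty convex values and linear growth that satisfies a one-sided Lipschitz condition. This includes viscoelastic bodies with normal compliance and Coulomb friction. For implicit Euler with mass-lumped linear finite elements, the derivative of a single simulation converges in mean square to the exact derivative. No smoothing, event location or averaging over samples is needed, and nothing is assumed about the switching set. If the law is smoothed, the step size, mesh width and smoothing parameter may tend to zero at unrelated rates. At any prescribed load where the solution map is Gâteaux differentiable, a perturbation that vanishes slowly enough recovers the exact derivative. We obtain no rate of convergence, and the one-dimensional evolution problem is left open.

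**Mathematics Subject Classification** Primary: 49Q12; Secondary: 49M25 · 65M60 · 74M10

## 1 Introduction

Consider a viscoelastic block, occupying $\Omega\subset\mathbb R^d$, that is dragged over a table by a load $u$. Its displacement $q$ and velocity $y=\dot q$ satisfy

$$\dot y-\operatorname{div}\Sigma=u\ \text{ in }\Omega,\qquad \Sigma\nu\in-N(q)\big(\nu+\mu\operatorname{Sgn}(y_\tau)\big)\ \text{ on }\Gamma. \tag{1}$$

The stress $\Sigma$ is the sum of a linear viscous and a linear elastic stress. The contact face $\Gamma$ has outer normal $\nu$, and $N(q)$ is a positive multiple of $(q\cdot\nu)_+$. The slip velocity is $y_\tau$, and $\operatorname{Sgn}$ is the subdifferential of the Euclidean norm in the tangent plane. This is Coulomb friction with normal compliance [11]. To optimize such a system, the simplest approach is to discretize it and differentiate the simulation.

For a rigid block this approach fails. Stewart and Anitescu [18] showed that the computed trajectories converge while their derivatives do not. For one switching surface they proved that smoothing over a width $\sigma$ repairs the derivatives, if the step size is $h=o(\sigma)$ at crossings and $h=o(\sigma^2)$ in sliding. Another remedy is to locate the switching times, as Nurkanović et al. [14] do for trajectories with finitely many regular switches. The difficulty remains a standard warning in contact simulation [3]. A similar one occurs for shocks, where Giles and Ulbrich [9] obtain convergent adjoints by spreading the shock over a growing number of cells.

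Both remedies are expensive for (1), since every contact node of a finite element model has its own switching times. We show that neither is needed if $d\ge2$ and the load is random in the sense of Sect. 3.3. The errors made at the individual nodes cancel as the mesh is refined.

Prior work on such problems in function spaces concerns mostly the exact derivative. It begins with Mignot [12], and includes Sokołowski [17] for prescribed friction, and Christof [5] and Blomeyer and Christof [4] for parabolic obstacle problems. For friction functionals the classical polyhedricity hypothesis fails [7], and the derivative contains a surface term on the switching set [6]. The derivative of an unsmoothed discretization contains no such term. Rauls and Wachsmuth [15] showed that limits of derivatives of the obstacle problem can contain extra terms of the kind found by Cioranescu and Murat [8]. Finally, randomized smoothing [10,19] averages computed gradients over many perturbed simulations.

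Our results differ from this work in three ways.

1. They concern the full discretization of an evolution problem, with no relation among the step size, the mesh width and the smoothing parameter, which may be zero.
2. They apply to systems with a general one-sided Lipschitz law. The law need not be piecewise smooth or have a potential. We use no maximum principle, transversality or regularity of the switching set, and no formula for the exact derivative.
3. No average is taken. The mean of the computed derivatives converges even for a rigid block, by integration by parts. We prove that the derivative of one simulation is close to the exact derivative at the same load, with probability tending to one.

The proof follows the pattern of compensated compactness [20], with the load as the independent variable. It combines the weak continuity of $2\times2$ minors [2] with the fact that the law acts pointwise in space.

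### 1.1 Organization of the paper

Section 2 shows by example why the load must be perturbed. Section 3 describes the model and the scheme. Section 4 derives a local form of the one-sided Lipschitz condition. Section 5 proves convergence of the derivatives. Section 6 treats prescribed loads and the controls computed by a gradient method.

### 1.2 Notation

We write $(\cdot,\cdot)$ and $(\cdot,\cdot)_\Gamma$ for the $L^2$ products on $\Omega$ and $\Gamma$, $\langle\cdot,\cdot\rangle$ for duality pairings, and $\mathbb E$ for expectation. A *smooth* function is the restriction to $\overline\Omega$ of a function in $C^\infty(\mathbb R^d)$; it does not depend on time. Smooth functions act on dual spaces by transposition, and $[A,\chi]=A\chi-\chi A$. Operators and pairings are extended complex-linearly, and conjugation is always shown by a bar. We put $e_k(x)=e^{ik\cdot x}$ for $k\in\mathbb Z^d$. Constants $C$ are independent of the discretization.

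## 2 "Optimize the discretization" for a continuum

Take $y_t-\Delta y\in u-\operatorname{Sgn}(y)$ with Neumann conditions, $y(0)=-1$ and a constant load $u=c>1$. The exact and computed solutions are constant in space, so this is the crossing example of [18]. We have

$$y(2)=(c-1)\Big(2-\frac1{c+1}\Big),\qquad \frac{\partial y(2)}{\partial c}=\frac{16}9\ \text{ at }c=2 .$$

Where it exists, the derivative of the implicit Euler solution is $2$ if no iterate equals zero, and $5/3+O(h)$ if one does. A gap persists for all $c$ near $2$. Thus convergence at every load is false in every dimension, and a random perturbation of $c$ alone does not help.

Now note that $\frac{16}9=\frac13\cdot2+\frac23\cdot\frac53$. Also, $\frac23$ is the fraction of positions of the crossing within a time step for which an iterate equals zero. If different points of $\Omega$ cross at different positions, their errors may therefore cancel. This is only motivation, since the points interact and may stick or graze. The proof below does not examine individual switches.

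## 3 The model differential inclusion

Let $\Omega\subset\mathbb R^d$ be a bounded polyhedral Lipschitz domain and $H=L^2(\Omega;\mathbb R^m)$. Let $V$ consist of the functions in $H^1(\Omega;\mathbb R^m)$ that vanish on a possibly empty union $\Gamma_D$ of faces. Let $\Gamma$ be either $\Omega$ or a union of faces.

Let $a$ and $b$ be bilinear forms of the type

$$\sum_{|i|,|j|\le1}\int_\Omega(\partial^jw)^TM_{ij}(x)\,\partial^iv\,dx$$

with bounded measurable matrices $M_{ij}$. We assume that $a(v,v)\ge c_0\|v\|_V^2-C\|v\|_H^2$ with $c_0>0$, and that $b$ is symmetric and nonnegative, possibly zero.

Fix $y(0),q(0)\in V$. For a load $u\in X=L^2(0,T;V^*)$ we seek $y\in L^2(0,T;V)\cap H^1(0,T;V^*)$ such that

$$\langle\dot y,w\rangle+a(y,w)+b(q,w)=(\lambda,w)_\Gamma+\langle u,w\rangle\quad(w\in V),\qquad \dot q=y, \tag{2}$$

where $\lambda\in F(q,y)$ almost everywhere on $(0,T)\times\Gamma$. The law $F:\mathbb R^m\times\mathbb R^m\rightrightarrows\mathbb R^m$ satisfies the one-sided Lipschitz condition

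$$\lambda_i\in F(q_i,y_i)\ \Longrightarrow\ (\lambda_2-\lambda_1)\cdot(y_2-y_1)\le L\big(|y_2-y_1|^2+|q_2-q_1|^2\big). \tag{3}$$

We also assume that

$$F\text{ has closed graph and nonempty convex values, and }\ |F(q,y)|\le C(1+|q|+|y|). \tag{4}$$

Problem (1) is of this form. The condition on $a$ is Korn's inequality, and (3) holds because $N$ is nonnegative and Lipschitz while $\operatorname{Sgn}$ is bounded and monotone.

### 3.1 The time-stepping scheme

The $n$th discretization has three ingredients.

- The step size is $h=h_n=T/N_n\to0$, and $t_j=jh$.
- The space $V_n\subset V$ consists of the continuous piecewise linear functions on a simplicial mesh of width $\delta=\delta_n\to0$. The meshes are uniformly shape regular and resolve $\Gamma$ and $\Gamma_D$.
- The law $F_n$ satisfies (3) and (4) with constants independent of $n$. Every cluster point of a sequence whose $n$th term lies in the graph of $F_n$ lies in the graph of $F$.

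The main case is $F_n=F$. In (1) we may also replace $\operatorname{Sgn}(v)$ by $v/(|v|^2+\sigma_n^2)^{1/2}$, for any $\sigma_n\downarrow0$.

Let $\Pi_n$ be nodal interpolation. The lumped products are $(v,w)_n=\int_\Omega\Pi_n(v\cdot w)$ and $(v,w)_{\Gamma,n}=\int_\Gamma\Pi_n(v\cdot w)$. On $V_n$ they are uniformly equivalent to the exact products, and $\|v\|_H\le|v|_n:=(v,v)_n^{1/2}$.

Take initial values in $V_n$ that converge in $V$ to the exact ones. Let $u^j$ be the mean of $u$ on $(t_{j-1},t_j]$. The scheme is

$$\Big(\frac{y^j-y^{j-1}}h,w\Big)_n+a(y^j,w)+b(q^j,w)=(\lambda^j,w)_{\Gamma,n}+\langle u^j,w\rangle\quad(w\in V_n), \tag{5}$$

with $q^j=q^{j-1}+hy^j$, and $\lambda^j\in F_n(q^j,y^j)$ at each node of $\overline\Gamma$. Put $y_n(t)=y^j$ on $(t_{j-1},t_j]$, and define $q_n$ and $\lambda_n$ in the same way. The solution maps are

$$S(u)=(y,y(T)),\qquad S_n(u)=(y_n,y_n(T)).$$

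### 3.2 Convergence of the trajectories

The following lemma uses standard arguments. Here and below we discard finitely many $n$.

**Lemma 1** *For every $u\in X$, (2) and (5) determine $y$ and $y_n$ uniquely. The $y_n$ are bounded in $L^2(0,T;V)$, and $S_n(u)\to S(u)$ in $L^2(0,T;H)\times H$.*

*Proof* We use the trace inequality $\|v\|_\Gamma^2\le C\|v\|_H\|v\|_V$. For small $h$, one step of (5) is an inclusion for a strongly monotone, upper semicontinuous map on $V_n$ with nonempty compact convex values. Such a map is maximal monotone and onto, so $y^j$ exists and is unique.

Testing with $y^j$ and using Gronwall's lemma bounds $y_n$ in $L^\infty(0,T;H)\cap L^2(0,T;V)$. Hence $\lambda_n$ is bounded in $L^2((0,T)\times\Gamma)$. Sum (5) over the steps between $t$ and $t+\tau$, test with $y_n(t+\tau)-y_n(t)$, and integrate in $t$. This gives

$$\int_0^{T-\tau}\|y_n(t+\tau)-y_n(t)\|_H^2\,dt\le C\tau^{1/2}.$$

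A bounded subset of $L^2(0,T;V)$ whose translates are uniformly continuous in $L^2(0,T;H)$ is precompact in the latter space [16]. So along a subsequence $y_n$ and $q_n$ converge in $L^2(0,T;H)$, and also in $L^2((0,T)\times\Gamma)$.

Extend the nodal values on $\Gamma$ as constants on the barycentric cells. This does not change the limits of $y_n$ and $q_n$. Along a further subsequence, $\lambda_n\rightharpoonup\lambda$ and $\operatorname{dist}(\lambda_n,F(q,y))\to0$ almost everywhere. Mazur's lemma gives $\lambda\in F(q,y)$. Passing to the limit in (5) gives (2) and $y_n(T)\rightharpoonup y(T)$. Uniqueness follows from (3) and Gronwall's lemma, so the whole sequence converges.

Finally, testing (5) with $y^j$ bounds

$$\tfrac12|y_n(T)|_n^2+\tfrac12b(q_n(T),q_n(T))+\int_0^Ta(y_n,y_n)\,dt$$

by the initial energy plus the work of $u$ and $\lambda_n$. These converge to the corresponding terms of the energy identity for (2). The terms with $a$ and $b$ are lower semicontinuous along the sequence. Hence $\limsup\|y_n(T)\|_H\le\|y(T)\|_H$, and $y_n(T)$ converges strongly. □

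### 3.3 Random loads

A *random load* in a separable Hilbert space $X$ is an almost surely convergent series

$$u=u_0+\sum_{i\ge1}\xi_if_i . \tag{6}$$

Here $u_0\in X$ is arbitrary, the $f_i$ span a dense subspace of $X$, and the $\xi_i$ are independent real random variables with densities. Every nondegenerate Gaussian has this form. For (2) we can also take smooth $f_i$ and uniformly distributed $\xi_i$, with $u-u_0$ as small as we like in any $C^r$ norm.

A Lipschitz map from $X$ to a Hilbert space is almost surely Gâteaux differentiable at $u$. To see this, fix $\xi_i$ for $i>r$ and apply Rademacher's theorem in $\xi_1,\dots,\xi_r$. As $r$ is arbitrary, the directional derivative almost surely exists and is linear on the span of the $f_i$. The Lipschitz bound extends both properties to $X$.

## 4 A local form of the one-sided Lipschitz condition

### 4.1 Locally dissipative maps

We isolate the property of (5) that we need. Let $W=V\times H$, where the factor $H$ may also be omitted. Let $\omega$ be a finite measure on $[0,T]$, and put $\mathcal W=L^2(\omega;W)$. Its pairing with $\mathcal W^*=L^2(\omega;W^*)$ includes integration against $\omega$.

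Let $I$ be a bounded operator on $L^2(\omega)$, acting in time only. Let $A,B:W\to W^*$ be bounded, and put $\mathcal A=A+BI$. Let $X$ be a closed subspace of $\mathcal W^*$. We assume that for some $\alpha>0$ and all smooth $\chi$,

$$\langle\mathcal Av,v\rangle\ge\alpha\|v\|^2,\qquad [A,\chi]\text{ and }[B,\chi]\text{ are compact},\qquad \chi X+[\mathcal A,\chi]\mathcal W\subset X. \tag{7}$$

A sequence of maps $S_n:X\to\mathcal W$ is *locally dissipative* if for each smooth $\chi\ge0$ there are numbers $\epsilon_n(\chi)\to0$ such that

$$\langle f-\mathcal Az,\chi z\rangle\ge-\epsilon_n(\chi)\|f\|^2 \tag{8}$$

whenever $u,f\in X$ and $z=S_n(u+f)-S_n(u)$. Taking $\chi=1$ shows that such maps are uniformly Lipschitz.

We say that $v_n\to v$ *modewise* if $\langle\varphi,v_n(\cdot)\rangle\to\langle\varphi,v(\cdot)\rangle$ in $L^2(\omega)$ for every $\varphi\in W^*$. For bounded sequences this implies weak convergence in $\mathcal W$. It also implies $Kv_n\to Kv$ in the $L^2(\omega)$ norm for every compact operator $K$ from $W$ to a Hilbert space.

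### 4.2 Local dissipativity of the scheme

Put $L'=L(1+T^2)$. Choose $\kappa>0$ so large that

$$\tilde a(v,w)=a(v,w)+\kappa(v,w)-L'(v,w)_\Gamma$$

is coercive on $V$. Let $d\omega=e^{-2\kappa t}dt$ and $Iv(t)=\int_0^tv$. Define $c>0$ by $c\,\omega([0,T])=\frac14e^{-2\kappa T}$, and set

$$\langle A(v,r),(w,r')\rangle=\tilde a(v,w)+c\,(r,r'),\qquad \langle B(v,r),(w,r')\rangle=b(v,w).$$

We identify $X$ with $L^2(0,T;V^*)\times\{0\}$. We regard $y_n(T)$ as a constant function of time, so that $S_n$ maps into $\mathcal W$.

Conditions (7) hold. Coercivity follows since $\int b(Iv,v)\,d\omega\ge0$, by integration by parts. Each term of a commutator leaves one of its two arguments undifferentiated, so the commutators are compact by Rellich's theorem. They have no component in the factor $H$.

**Lemma 2** *The solution maps $S_n$ of (5) are locally dissipative.*

*Proof* Fix a smooth $\chi\ge0$. For $v\in V_n$ we have, with constants depending on $\chi$,

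$$\begin{aligned}\|\Pi_n(\chi v)-\chi v\|_V&\le C\delta\|v\|_V,\\ |(v,\chi v)_n-(v,\chi v)|+|(v,\chi v)_{\Gamma,n}-(v,\chi v)_\Gamma|&\le C\delta^{1/2}\|v\|_V^2,\\ (v,\chi v)&\le(v,\chi v)_n+C\delta|v|_n^2.\end{aligned} \tag{9}$$

The first is superapproximation [13]. It holds because the second derivatives of $\chi v$ on a simplex involve only $v$ and $\nabla v$. For the second, the quadrature error on a simplex or face $e$ of diameter $\delta_e$ is at most $C\delta_e\int_e(|v|^2+|v||\nabla v|)$. On a face, $\delta_e\int_e|\nabla v|^2$ is at most a constant times the integral of $|\nabla v|^2$ over the adjacent simplex. The third follows from $|v|^2\le\Pi_n|v|^2$.

Let $z^j$, $Q^j$ and $\Lambda^j$ be the differences of $y^j$, $q^j$ and $\lambda^j$ for the loads $u+f$ and $u$. Then $z^0=0$ and $Q^j=h\sum_{i\le j}z^i$. Test the difference of the equations with $\Pi_n(\chi z^j)$, multiply by $h\omega_j$ with $\omega_j=e^{-2\kappa t_j}$, and sum over $1\le j\le N=N_n$.

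The lumped products see only nodal values. So the term with the time difference is at least

$$\tfrac12\omega_{N+1}(z^N,\chi z^N)_n+\tfrac12(1-e^{-2\kappa h})\sum_j\omega_j(z^j,\chi z^j)_n .$$

Since $\omega_j$ decreases, $\sum_j\omega_j|Q^j|^2\le T^2\sum_j\omega_j|z^j|^2$ at each node. Thus (3) gives

$$\sum_jh\omega_j(\Lambda^j,\chi z^j)_{\Gamma,n}\le L'\sum_jh\omega_j(z^j,\chi z^j)_{\Gamma,n}.$$

Let $z$ be the step function with values $z^j$, and $\|z\|$ its norm in $L^2(0,T;V)$. Replacing $\omega_j$ by $e^{-2\kappa t}$, $1-e^{-2\kappa h}$ by $2\kappa h$, and $Q^j$ by $Iz(t)$ costs at most $Ch(\|z\|^2+\|f\|^2)$. The first two estimates in (9) now give

$$\begin{aligned}&\int\big[\tilde a(z,\chi z)+b(Iz,\chi z)\big]d\omega+\tfrac14e^{-2\kappa T}(z^N,\chi z^N)_n\\&\qquad\le\int\langle f,\chi z\rangle\,d\omega+C(h+\delta^{1/2})\big(\|z\|^2+\|f\|^2\big).\end{aligned}$$

For $\chi=1$ this yields $\|z\|+|z^N|_n\le C\|f\|$. The third estimate in (9) then gives (8), with $\epsilon_n(\chi)=C(h_n+\delta_n^{1/2})$. □

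### 4.3 Consequences of local dissipativity

We return to the general setting of Sect. 4.1.

**Lemma 3** *Suppose that $S_n$ is locally dissipative and $S_n(u)\to S(u)$ modewise for every $u$. Then $S$ satisfies (8) with $\epsilon_n=0$.*

*Proof* The differences $z_n=S_n(u+f)-S_n(u)$ are bounded and converge modewise. If $\chi=\psi^2$ with $\psi$ smooth, then

$$\langle\mathcal Az_n,\chi z_n\rangle=\langle\mathcal A\psi z_n,\psi z_n\rangle-\langle[\mathcal A,\psi]z_n,\psi z_n\rangle .$$

The first term is weakly lower semicontinuous. The second converges, since $[\mathcal A,\psi]z_n$ converges in norm. This proves the claim for $\chi>0$. For $\chi\ge0$, add a positive constant and let it tend to zero. □

Inequality (8) passes to Gâteaux derivatives, with $z=S_n'(u)f$. For linear maps it has a further consequence: a solution can be multiplied by an oscillating function before it is compared with another.

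**Lemma 4** *Fix $k\in\mathbb Z^d$ and the numbers $\epsilon_n(\chi)$. There are numbers $\tau_n\to0$ with the following property. Let $G:X\to\mathcal W$ be linear and satisfy the $n$th inequalities (8) for all $f$ and $\chi$, with $z=Gf$. For complex $f^1,f^2$ put $z^i=Gf^i$ and $r^i=f^i-\mathcal Az^i$. Then*

$$\operatorname{Re}\big\langle e_kr^1-r^2,\overline{e_kz^1-z^2}\big\rangle\ge-\tau_n\big(\|f^1\|^2+\|f^2\|^2\big). \tag{10}$$

*Proof* Otherwise there are, along a subsequence, maps $G_n$ and pairs with $\|f_n^1\|^2+\|f_n^2\|^2=1$ for which the left side stays below a negative constant. Define

$$M_n^{ij}(\chi)=\tfrac12\big(\langle r_n^i,\chi\bar z_n^j\rangle+\langle\bar r_n^j,\chi z_n^i\rangle\big).$$

These functionals are bounded by $C\|\chi\|_{C^1}$. Along a further subsequence they converge, for all smooth $\chi$, to limits $M^{ij}(\chi)$.

Apply (8) to the real and imaginary parts of $c_1f_n^1+c_2f_n^2$. In the limit we get $\sum c_i\bar c_jM^{ij}(\chi)\ge0$ for all $\chi\ge0$ and $c\in\mathbb C^2$. Nonnegative functionals are measures, so by polarization the $M^{ij}$ are complex measures on $\overline\Omega$. Their matrix is positive semidefinite on every Borel set. Hence $2|M^{12}|\le M^{11}+M^{22}$ as measures.

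The left side of (10) equals $M_n^{11}(1)+M_n^{22}(1)-2\operatorname{Re}M_n^{12}(e_k)$. Since $|e_k|=1$, its limit is nonnegative. This is a contradiction. □

## 5 Convergence of the gradients for $d\ge2$

### 5.1 The convergence results

**Theorem 1** *Let $d\ge2$, let the assumptions of Sect. 3 hold, and let $u$ be a random load (6). For $f\in X$ write $S'(u)f=(z,z^T)$ and $S_n'(u)f=(z_n,z_n^T)$. These derivatives exist almost surely, and*

$$\mathbb E\,\|z_n-z\|^2_{L^2((0,T)\times\Omega)}\to0,\qquad \mathbb E\,|(z_n^T-z^T,\varphi)|^2\to0\quad\text{for every }\varphi\in H. \tag{11}$$

*The same holds if $S_n'$ is evaluated at $u+v_n$, for any deterministic sequence $v_n\to0$ in $X$.*

We deduce this from a statement that does not refer to a particular scheme.

**Theorem 2** *Let $d\ge2$ and assume (7). Let $S_n:X\to\mathcal W$ be locally dissipative, and suppose that $S_n(u)\to S(u)$ modewise for every $u\in X$. Then for every random load $u$, every $f\in X$, and every compact operator $K$ from $W$ to a Hilbert space,*

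$$\mathbb E\int\big\|K\big(S_n'(u)f-S'(u)f\big)(t)\big\|^2\,d\omega(t)\to0 .$$

*Proof of Theorem 1* By Lemma 2 the maps $S_n(\cdot+v_n)$ are locally dissipative. They converge modewise to $S$, by Lemma 1, the Lipschitz bound and the density of $H$ in $V^*$. Apply Theorem 2 with $K(v,r)=v\in H$, and with $K(v,r)=(r,\varphi)$. □

We turn to Theorem 2. Write $G_n=S_n'(u)$, $G=S'(u)$ and $D_n=G_n-G$. Fix $f$, and put

$$z=Gf,\qquad\zeta_n=D_nf .$$

We first compare the error $\zeta_n$ with the error in an oscillating direction. We then show that the two errors can be exchanged in bilinear expressions. After passing to the limit, we let the frequency of the oscillation tend to infinity.

#### 5.1.1 Oscillating directions

For $k\in\mathbb Z^d$ define

$$f^k=e_kf+[\mathcal A,e_k]z .$$

By (7), this is a bounded random element of the complexification of $X$. We claim that

$$Gf^k=e_kz. \tag{12}$$

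Put $w=e_kz-Gf^k$. Then

$$e_k(f-\mathcal Az)-(f^k-\mathcal AGf^k)=-\mathcal Aw .$$

By Lemma 3, (10) holds for $G$ with right side zero. So $\operatorname{Re}\langle\mathcal Aw,\bar w\rangle\le0$, and $w=0$.

Now put $\eta_n^k=D_nf^k$. By (12),

$$w_n:=e_kG_nf-G_nf^k=e_k\zeta_n-\eta_n^k,$$

and

$$e_k(f-\mathcal AG_nf)-(f^k-\mathcal AG_nf^k)=-\mathcal Aw_n+[\mathcal A,e_k]\zeta_n .$$

Applying Lemma 4 to $G_n$ gives, for each fixed $k$,

$$\operatorname{Re}\mathbb E\langle\mathcal Aw_n,\bar w_n\rangle\le\operatorname{Re}\mathbb E\langle[\mathcal A,e_k]\zeta_n,\bar w_n\rangle+o(1). \tag{13}$$

#### 5.1.2 Exchanging two errors

The next lemma is the weak continuity of minors. It is where we use the independence and the densities in (6).

**Lemma 5** *Let $\beta$ be a bounded bilinear form on $\mathcal W$, and $P$ a bounded operator of finite rank on $W$. Let $f'$ be a bounded measurable function of $(\xi_i)$ with values in the complexification of $X$. Then*

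$$\mathbb E\big[\beta(PD_nf,PD_nf')-\beta(PD_nf',PD_nf)\big]\to0 .$$

*Proof* The $D_n$ are uniformly bounded. By linearity and approximation, it suffices to take $f=f_i$ and $f'=\mathbf 1_Ef_j$, where $E$ is an event. The case $i=j$ is trivial.

Otherwise fix all variables except $\xi_i$ and $\xi_j$. Regard $Y_n=P(S_n(u)-S(u))$ as a function from $\mathbb R^2$ to $\mathcal W$. These functions are uniformly Lipschitz. They tend to zero pointwise by modewise convergence, and hence locally uniformly. For $\psi\in C_c^1(\mathbb R^2)$,

$$\int\psi\big[\beta(\partial_iY_n,\partial_jY_n)-\beta(\partial_jY_n,\partial_iY_n)\big]=\int\big[\partial_j\psi\,\beta(Y_n,\partial_iY_n)-\partial_i\psi\,\beta(Y_n,\partial_jY_n)\big].$$

This is integration by parts for smooth $Y_n$, and it follows for Lipschitz $Y_n$ by mollification.

The right side tends to zero. The bracket on the left is uniformly bounded, so the left side tends to zero for all $\psi\in L^1(\mathbb R^2)$. Take for $\psi$ the joint density of $(\xi_i,\xi_j)$ times $\mathbf 1_E$. Dominated convergence in the other variables completes the proof. □

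#### 5.1.3 Limits of second moments

The errors may oscillate in both $t$ and $u$, so their weak limits carry too little information. We take limits of their second moments instead.

Let $(\psi_l)$ be an orthonormal basis of $W$, and let $P_R$ be the orthogonal projection onto its first $R$ elements. Consider countably many bounded sequences $(v_n)$ of real random elements of $\mathcal W$. Expand each as $v_n=\sum_lv_{n,l}\psi_l$. Along a diagonal subsequence, all the numbers

$$\mathbb E\int v_{n,l}\,v'_{n,l'}\,d\omega$$

converge, where $(v_n)$ and $(v_n')$ range over the given sequences. The limits form a positive semidefinite matrix with a countable index set. They are therefore the inner products of some vectors $v_l,v'_{l'}\in\ell^2$.

By Fatou's lemma, $v=\sum_lv_l\otimes\psi_l$ belongs to $\ell^2(W)$. We call $v$ the *moment limit* of $v_n$. Operators on $W$ act termwise on $\ell^2(W)$, and pairings are summed over the terms. With these conventions,

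$$\mathbb E\langle Kv_n,v_n'\rangle\to\langle Kv,v'\rangle\qquad\text{for every compact }K:W\to W^*. \tag{14}$$

Indeed, this holds by construction for $P_R^*KP_R$, and these operators converge to $K$ in norm.

Apply the construction to the real and imaginary parts of $\zeta_n$, $I\zeta_n$, $\eta_n^k$ and $I\eta_n^k$, for all $k$. Denote the moment limits by $\zeta$, $I\zeta$, $\eta^k$ and $I\eta^k$.

Let $v_n$ be a finite combination of $\zeta_n$ and the $\eta_n^k$, with fixed bounded operators on $W$ as coefficients. Define $v$ and $Iv$ as the same combinations of the moment limits, and put $\mathcal Av=Av+B(Iv)$. Since $I$ commutes with operators on $W$, (14) applies to such $v_n$ and $Iv_n$, and to their conjugates.

**Lemma 6** *For every such combination,*

$$\|\mathcal Av\|\le C\|v\|,\qquad \alpha\|v\|^2\le\operatorname{Re}\langle\mathcal Av,\bar v\rangle\le\liminf_n\operatorname{Re}\mathbb E\langle\mathcal Av_n,\bar v_n\rangle, \tag{15}$$

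*where $C$ depends only on $A$, $B$ and $I$. Moreover, for every bounded complex operator $M$ on $W$,*

$$\langle\mathcal A\zeta,M\eta^k\rangle=\langle\mathcal A\eta^k,M\zeta\rangle. \tag{16}$$

*Proof* In each case we take expectations, let $n\to\infty$ using (14), and then let $R\to\infty$. Write $P=P_R$.

The inequality $\|PIv_n\|^2\le\|I\|^2\|Pv_n\|^2$ gives $\|Iv\|\le\|I\|\|v\|$, and hence the first bound. Coercivity applied to $Pv_n$ gives the second. Coercivity applied to $v_n-Pv_n$ gives

$$\operatorname{Re}\langle\mathcal Av_n,\bar v_n\rangle\ge\operatorname{Re}\big[\langle\mathcal APv_n,\bar v_n\rangle+\langle\mathcal Av_n,P\bar v_n\rangle-\langle\mathcal APv_n,P\bar v_n\rangle\big].$$

Every term on the right has finite rank in space, so the third bound follows. Finally, (16) follows from Lemma 5 with $f'=f^k$ and $\beta(v,w)=\langle\mathcal Av,Mw\rangle$. □

We can now pass to the limit in (13), using (15) on the left and (14) on the right. With $\eta=\eta^k$, the result is

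$$\operatorname{Re}\big\langle e_k\mathcal A\zeta-\mathcal A\eta,\ \bar e_k\zeta-\bar\eta\big\rangle\le0 .$$

Here $\zeta$ and $\mathcal A\zeta$ are real. Expanding gives

$$\langle\mathcal A\zeta,\zeta\rangle+\operatorname{Re}\langle\mathcal A\eta,\bar\eta\rangle\le\operatorname{Re}\langle\mathcal A\zeta,\bar e_k\eta\rangle+\operatorname{Re}\langle\mathcal A\eta,\bar e_k\zeta\rangle .$$

A direct estimate of the last term would grow with $|k|$. However, by (16) it equals the term before it. Therefore

$$\alpha\|\zeta\|^2+\alpha\|\eta^k\|^2\le2\,\big|\langle\mathcal A\zeta,\bar e_k\eta^k\rangle\big|\qquad\text{for all }k\in\mathbb Z^d. \tag{17}$$

The oscillating factor now acts on $\mathcal A\zeta$, which does not depend on $k$.

#### 5.1.4 Oscillating functionals

The next lemma is the only place where $d\ge2$ is used. It reflects the fact that points have zero capacity, and it fails for a Dirac mass when $d=1$.

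**Lemma 7** *If $d\ge2$ and $\rho\in\ell^2(V^*)$, then $\liminf_{|k|\to\infty}\|e_k\rho\|=0$.*

*Proof* Extend each term of $\rho$ to a functional on $H^1(\Omega;\mathbb R^m)$ with the same norm, and compose it with restriction from $\mathbb R^d$ to $\Omega$. This gives $\tilde\rho\in\ell^2(H^{-1}(\mathbb R^d))$. Since $\Omega$ has a bounded $H^1$ extension operator, $\|e_k\rho\|\le C\|e_k\tilde\rho\|$ with $C$ independent of $k$.

Let $\Phi$ be the sum of the squared moduli of the Fourier transforms of the terms of $\tilde\rho$. With $\gamma(\theta)=(1+|\theta|^2)^{-1}$ we have

$$\int\Phi\gamma<\infty,\qquad \|e_k\rho\|^2\le C\int\Phi(\theta)\,\gamma(\theta+k)\,d\theta .$$

For $|k|\ge2$ put $\pi_k=1/(|k|^d\log|k|)$. For $R\ge2$ define

$$Z_R=\sum_{2\le|k|\le R}\pi_k,\qquad \gamma_R(\theta)=\frac1{Z_R}\sum_{2\le|k|\le R}\pi_k\,\gamma(\theta+k).$$

Since $Z_R\to\infty$ and $\gamma$ vanishes at infinity, $\gamma_R\to0$ pointwise.

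We claim that $\gamma_R\le C\gamma$. This is clear for $|\theta|\le4$, so let $|\theta|>4$. The terms with $|\theta+k|\ge|\theta|/2$ contribute at most $4\gamma(\theta)$. The other terms have $|k|\ge|\theta|/2$, and hence $\pi_k\le C/(|\theta|^d\log|\theta|)$. Because $d\ge2$,

$$\sum_{|\theta+k|<|\theta|/2}\gamma(\theta+k)\le C|\theta|^{d-2}\log|\theta| .$$

So these terms contribute at most $C|\theta|^{-2}$, and the claim holds.

Dominated convergence now gives $Z_R^{-1}\sum_{2\le|k|\le R}\pi_k\|e_k\rho\|^2\to0$. Since $Z_R\to\infty$, the lemma follows. □

#### 5.1.5 Completion of the proof

Write $\mathcal A\zeta=(\rho_V,\rho_H)\in\ell^2(V^*)\times\ell^2(H)$, and split $\zeta$ and $\eta=\eta^k$ in the same way. Let $P$ be an orthogonal projection of finite rank on $H$, extended by zero on the factor $V$. By (16) with $M=P\bar e_k$,

$$\langle\mathcal A\zeta,\bar e_k\eta\rangle=\langle\bar e_k\rho_V,\eta_V\rangle+\langle\rho_H-P\rho_H,\bar e_k\eta_H\rangle+\langle\mathcal A\eta,P\bar e_k\zeta\rangle .$$

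By (15), the modulus of this expression is at most $r_k\|\eta\|$, where

$$r_k=\|e_k\rho_V\|+\|\rho_H-P\rho_H\|+C\|P\bar e_k\zeta_H\| .$$

Then (17) gives $\alpha\|\zeta\|^2\le2r_k\|\eta\|-\alpha\|\eta\|^2\le r_k^2/\alpha$. That is, $\alpha\|\zeta\|\le r_k$.

Let $|k|\to\infty$ along a sequence supplied by Lemma 7. The first term of $r_k$ tends to zero. So does the third, by the Riemann–Lebesgue lemma and dominated convergence over the terms of $\zeta_H$. Hence $\alpha\|\zeta\|\le\|\rho_H-P\rho_H\|$. As $P$ is arbitrary, $\zeta=0$.

By (14) applied to $K^*K$, we have $\mathbb E\int\|K\zeta_n\|^2d\omega\to0$ along our subsequence. The argument can be started from any subsequence, so the whole sequence converges. This proves Theorem 2. □

### 5.2 The case $d=1$

Theorem 2 is false for $d=1$. Let $\omega$ be a unit point mass, $W=H^1(0,1)$ and $X=W^*$. Let $\mathcal A=A$ be the Riesz map. Define $y=S_n(u)$ by

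$$Ay+\big(s+n^{-1}\sin ns\big)\delta_0=u,\qquad s=y(0),$$

where $\delta_0$ is evaluation at zero. The nonlinearity is nondecreasing, so (8) holds with $\epsilon_n=0$. The maps $S_n$ converge to a linear map.

Put $g=A^{-1}\delta_0$ and $r=\langle u,g\rangle$. Then $ns+g(0)(ns+\sin ns)=nr$. So $ds/dr$ is a fixed nonconstant periodic function of $nr$. For a random load $r$ has a density, and hence $ds/dr$ does not converge in probability.

This example is static. We do not know whether Theorem 1 holds for $d=1$.

## 6 Consequences for optimization

In this section $d\ge2$ and the assumptions of Sect. 3 hold.

### 6.1 Derivatives at a prescribed load

Section 2 shows that a given load can be exceptional for the scheme. Since (8) is invariant under rescaling, a vanishing perturbation is enough to remove this effect.

**Theorem 3** *Suppose that $S:X\to L^2(0,T;H)\times H$ is Gâteaux differentiable at $u_*$. There are numbers $\bar s_n\to0$ with the following property. Let $s_n>0$, $s_n\to0$ and $\bar s_n/s_n\to0$, and let $v$ be any random load. Then for every $f\in X$,*

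$$S_n'(u_*+s_nv)f\to S'(u_*)f$$

*in the sense of (11).*

*Proof* Let $(v_i)$ be dense in $X$. The set

$$\mathcal K=\big\{u_*+tv_i:\ i\ge1,\ 0\le t\le1/(i(1+\|v_i\|))\big\}$$

is compact. Let $\bar s_n$ be the maximum over $\mathcal K$ of the norm of $S_n-S$ in $L^2(0,T;H)\times H$. By Lemma 1 and the uniform Lipschitz bound, $\bar s_n\to0$. Define

$$\tilde S_n(v)=\frac{S_n(u_*+s_nv)-S_n(u_*)}{s_n}.$$

These maps satisfy (8) with the same $\epsilon_n(\chi)$, and $\tilde S_n(0)=0$.

For fixed $i$ and large $n$ we have $u_*+s_nv_i\in\mathcal K$. Hence $\tilde S_n(v_i)\to S'(u_*)v_i$ in $L^2(0,T;H)\times H$. The Lipschitz bound extends this to all $v\in X$. It also bounds $\tilde S_n(v)$ in $\mathcal W$, so the convergence is modewise. Theorem 2 applies, and $\tilde S_n'(v)=S_n'(u_*+s_nv)$. □

Thus the perturbation only has to dominate the error of the computed trajectories near $u_*$.

### 6.2 Convergence of the computed controls

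Let the controls $p$ lie in a separable Hilbert space $U$ and act through a compact linear map $K:U\to X$. Examples are finitely many control parameters, or distributed controls in $H^1(0,T;H)$. Let $g$ be continuously Fréchet differentiable on $L^2(0,T;H)\times H$. Define

$$J(p,u)=g(S(u+Kp)),\qquad J_n(p,u)=g(S_n(u+Kp)).$$

**Corollary 1** *Let $u$ be a random load.*

1. *If $p_n\to p$ is a deterministic sequence in $U$, then $\nabla_pJ_n(p_n,u)\to\nabla_pJ(p,u)$ in the norm of $U$, in probability.*
2. *Let $\Pi$ be the projection onto a nonempty closed convex subset of $U$. Let $u^0,u^1,\dots$ be independent copies of $u$. Fix step lengths $\beta_i$ and a common starting point, and define*

$$p_n^{i+1}=\Pi\big(p_n^i-\beta_i\nabla_pJ_n(p_n^i,u^i)\big),\qquad p^{i+1}=\Pi\big(p^i-\beta_i\nabla_pJ(p^i,u^i)\big).$$

*Then $p_n^i\to p^i$ in probability for each fixed $i$.*

*Proof* The load $\tilde u=u+Kp$ has the form (6). Put $\tilde u_n=u+Kp_n$. For $f\in X$, the difference of the derivatives of the two costs in the direction $f$ is

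$$\big[g'(S_n(\tilde u_n))-g'(S(\tilde u))\big]S_n'(\tilde u_n)f+g'(S(\tilde u))\big[S_n'(\tilde u_n)-S'(\tilde u)\big]f .$$

The first term tends to zero almost surely.

For the second, expand $g'(S(\tilde u))$ in a fixed orthonormal basis. Any finite part of the expansion contributes a term that tends to zero in probability, by Theorem 1. The remainder is small in probability uniformly in $n$, since the derivatives are uniformly bounded.

The expression is linear in $f$, and its norm is almost surely bounded in $n$. The image under $K$ of the unit ball is totally bounded, so the convergence in probability is uniform over that image. This proves the first claim.

The second follows by induction on $i$. The iterates $p_n^i$ and $p^i$ are independent of $u^i$. From any subsequence, extract one along which $p_n^i\to p^i$ almost surely. Condition on the earlier loads and apply the first claim. Since $\Pi$ is nonexpansive, $p_n^{i+1}\to p^{i+1}$ in probability. □

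## 7 Conclusions

For parabolic systems in two or more dimensions with a random load, the gradient errors found in [18] cancel under refinement in space and time. Implicit Euler with lumped linear elements can then be differentiated as it stands, for any law satisfying (3) and (4). Smoothing is optional, and if it is used the transition layer need not be resolved.

Condition (4) entered only through Lemma 1. Theorem 1 therefore also holds for unbounded laws satisfying (3), such as normal cones, provided the computed solutions exist and converge in $L^2(0,T;H)\times H$ for every load. In that case $S$ denotes their limit, and one applies Theorem 2 to $S_n-S_n(0)$.

The convergence is in mean square, and we have proved neither a rate nor almost sure convergence. For a fixed realization of the load, the results do not exclude spurious local minimizers of the discrete cost. The proof uses the viscous term and mass lumping. Undamped elastodynamics, consistent mass matrices and the evolution problem with $d=1$ are not covered.
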